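\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=0.9in]{geometry}

\newcommand{\rset}{\mathbb R}
\newcommand{\hset}{\mathbb H}
\newcommand{\mm}{{\mathbf{m}}}
\newcommand{\xx}{{\mathbf{x}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\nae}{NAE}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\df}{def}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}
\title{NAE Blocks and the Number of Observables Needed to Identify\\ a Mixture of Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an identifiable mixture of $k$ product distributions is already identifiable from $2(k-1)+(r-1)(k-r+1)$ of its observables, where $r\le k$ is the real tensor rank of the distribution. No separation or genericity is assumed. When $r=k$ the bound is $3(k-1)$, which is optimal; in the worst case it is about $k^2/4$, which is asymptotically optimal. Local identifiability and its H\"older exponent are always decided by $3(k-1)$ observables, and these can be chosen from the pattern of equal parameters alone. We also show that it is $\forall\rset$-complete to decide whether such a pattern forces the Hadamard Extension to have full column rank.
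\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\ldots,X_n$ be random variables with finite ranges, called \emph{observables}, and let $V_i$ be the space of real functions on the range of $X_i$. A \emph{model} with $k$ components is a pair $\theta=(\mm,\pi)$. Here $\pi_1,\ldots,\pi_k$ are positive weights of sum $1$, and $\mm$ is an $n\times k$ array whose entry $\mm_i^j\in V_i$ is a probability vector. The \emph{terms} and the \emph{distribution} of the model are
\[ z_j=\pi_j\,\mm_1^j\otimes\cdots\otimes\mm_n^j, \qquad P_\theta=z_1+\cdots+z_k. \]
Keeping only a set $R\subseteq[n]$ of rows gives a model $\theta|_R$, whose distribution is the marginal of $P_\theta$ on $R$. The \emph{coloring} of $\mm$ records, within each row, which entries are equal. For a set $C$ of columns, $\nae(C)$ is the set of rows that are not constant on $C$.

If the observables are binary, we may replace each entry by the probability it gives to $1$, so that $\mm$ is a real matrix. Its \emph{Hadamard Extension} $\hset(\mm)$ is the $2^n\times k$ matrix with columns $\bigotimes_i(1,\mm_i^j)$. Up to a change of basis, $P_\theta=\hset(\mm)\pi^\top$.

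\begin{defn}
A model $\theta$ with $k$ components is \emph{identifiable} if every model with at most $k$ components and the same distribution is a permutation of $\theta$. It is \emph{locally identifiable} if no other $k$-component model near $\theta$ has the same distribution. For $0<\alpha\le1$, it is \emph{$\alpha$-stable} if there is a $c$ such that $\|\theta'-\theta\|\le c\,\|P_{\theta'}-P_\theta\|^\alpha$ for all $k$-component models $\theta'$ near $\theta$.
\end{defn}

Each of these properties forces the terms to be linearly independent, since a dependence could be used to perturb the weights. In the binary case this says that $\hset(\mm)$ has full column rank. Gordon and Schulman~\cite{GS} proved two theorems about this necessary condition. When it holds, it holds on some $k-1$ or fewer rows; and it follows from their \emph{NAE condition}, that $|\nae(C)|\ge|C|-1$ for all $C$. Full column rank, however, only determines $\pi$ once $\mm$ is known, and the NAE condition is not necessary for it. This leaves two questions.

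(1) If a model is identifiable, how many of its observables are needed to identify it?

(2) Exactly which colorings force $\hset(\mm)$ to have full column rank?

Our main result answers the first. The \emph{rank} of $P_\theta$ is the least number of real product tensors, with entries of either sign, that sum to it.

\begin{theorem}\label{thm:main}
Let $\theta$ have $k$ components and let $r=\rank P_\theta$. There is a set $R$ of rows, depending only on the coloring and on $r$, with
\[ |R|\le 2(k-1)+(r-1)(k-r+1), \]
such that every model on $R$ with at most $k$ components and distribution $P_{\theta|_R}$ extends to a model with distribution $P_\theta$. Moreover, $\theta$ is identifiable if and only if $\theta|_R$ is.
\end{theorem}

The bound never exceeds $k^2/4+2(k-1)$, and for $r=k$ it equals $3(k-1)$. The case $r=k$ includes every model whose terms are unique as a real tensor decomposition, and hence every model to which Kruskal's theorem or its generalization in~\cite{LP} applies. For the local properties the rank plays no role.

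\begin{theorem}\label{thm:local}
For every coloring with $k$ columns there is a set $R$ of at most $3(k-1)$ rows with the following property. A model $\theta$ with that coloring is locally identifiable if and only if $\theta|_R$ is, and for each $\alpha$ it is $\alpha$-stable if and only if $\theta|_R$ is. These equivalences also hold for the set $R$ of Theorem~\ref{thm:main}.
\end{theorem}

When each observable distinguishes all the components, the right number of observables is $2k-1$~\cite{TMM,RSS}, and one might expect that number in general. In fact neither bound above can be substantially lowered.

\begin{theorem}\label{thm:sharp}
Let $k\ge2$. There are identifiable binary models $\theta$ with $k$ components of the following kinds.
\begin{enumerate}[label=(\alph*)]
\item\label{sharpa} One has rank $k$ and $3(k-1)$ rows, and no proper restriction of it is even locally identifiable.
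\item\label{sharpb} For each $1\le t<k$ there is one of rank $t+O(\log k)$, such that $\theta|_R$ is identifiable only if $|R|\ge t(k-t)-O(k\log^3k)$.
\end{enumerate}
\end{theorem}

So the answer to question (1) is exactly $3(k-1)$ for models of rank $k$, and exactly $3(k-1)$ for local identifiability. Over all identifiable models it is $(\frac14+o(1))k^2$. More than $3(k-1)$ observables are needed only by models that owe their identifiability to the nonnegativity of probabilities.

The argument also applies to tensors over any field. To \emph{contract} a tensor to a set $R$ of its factors is to apply a linear functional to each of the other factors.

\begin{theorem}\label{thm:tensor}
Let $k\ge1$.
\begin{enumerate}[label=(\alph*)]
\item\label{tena} Let $T$ be a sum of $k$ nonzero product tensors. For each $i$ fix a functional that vanishes on none of their $i$th factors. Contraction by these functionals to some $2(k-1)$ or fewer factors preserves the rank of $T$. If the decomposition is the only one with at most $k$ terms, then contraction to some $3(k-1)$ or fewer factors preserves this uniqueness.
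\item\label{tenb} Over an infinite field, a tensor has rank at most $k$ if and only if all its contractions to at most $4k-2$ factors do. The number $4k-2$ cannot be replaced by $2k-1$.
\end{enumerate}
\end{theorem}

The second question has no comparably simple answer. Recall that $\exists\rset\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the existential theory of the reals, and $\forall\rset$ is the class of their complements.

\begin{theorem}\label{thm:hard}
It is $\forall\rset$-complete to decide, given a coloring, whether $\hset(\mm)$ has full column rank for every real matrix $\mm$ with that coloring.
\end{theorem}

In particular, unless $\mathrm{NP}=\mathrm{coNP}$, no weakening of the NAE condition that has efficiently checkable certificates is both necessary and sufficient.

Section~\ref{sec:tight} develops the tools, and Sections~\ref{sec:main}--\ref{sec:hard} prove the theorems. Section~\ref{sec:motivation} discusses the statistical setting and earlier work.

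\section{Some Theory for Tight Sets and Exchanges}\label{sec:tight}

In this section $z_1,\ldots,z_k\in V_1\otimes\cdots\otimes V_n$ are nonzero product tensors over an arbitrary field. We continue to call the $n$ positions rows. Two factors in the same row have the same color if they are proportional, which for probability vectors means equal.

\begin{defn}
Let $s\ge-1$ be an integer. A nonempty set $C\subseteq[k]$ is \emph{$s$-tight} if
\[ |\nae(C)|-|\nae(D)|\le 2|C-D|+s \qquad\text{for all }\emptyset\ne D\subsetneq C. \]
We say \emph{tight} for $0$-tight. The maximal tight sets are the \emph{blocks}.
\end{defn}

Singletons are $s$-tight for every $s$. The left side above is the size of $\nae(C)-\nae(D)$, so a set that is $s$-tight after the deletion of one row was $(s+1)$-tight before it.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}[label=(\alph*)]
\item\label{bla} The blocks partition $[k]$, and each block $B$ has $|\nae(B)|\le2|B|-2$.
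\item\label{blb} If there are $t$ blocks and $s\ge0$, then at most $2(k-1)+s(t-1)$ rows are nonconstant on some $s$-tight set.
\item\label{blc} For any $q\ge2$ blocks, at least $2q-1$ rows are constant on each of them but not on their union.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e(C)=|\nae(C)|-2|C|$. If $A$ meets $C$, then $\nae(A\cup C)=\nae(A)\cup\nae(C)$ and $\nae(A\cap C)\subseteq\nae(A)\cap\nae(C)$. Hence $|\nae(A\cup C)|-|\nae(A)|\le|\nae(C)|-|\nae(A\cap C)|$. For $s\ge0$ this gives
\begin{equation}\label{eq:grow}
e(A\cup C)\le e(A)+s \qquad\text{whenever $C$ is $s$-tight and meets $A$.}
\end{equation}

\ref{bla} Let $C_1,C_2$ be tight sets that intersect. A nonempty $D\subseteq C_1\cup C_2$ meets one of them, say $C_1$, and then $e(C_1\cup C_2)\le e(D\cup C_1)\le e(D)$ by~\eqref{eq:grow}. So $C_1\cup C_2$ is tight, and distinct blocks are disjoint. The bound on $|\nae(B)|$ is the definition with $D$ a singleton.

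\ref{blb} Let $K$ be a connected component of the hypergraph of $s$-tight sets. It is a union of blocks, say $t_K$ of them. Grow a set $A$ from a singleton to $K$ as follows. If some block meets $A$ and is not contained in it, add that block. Otherwise add an $s$-tight set that meets $A$ and is not contained in it. By~\eqref{eq:grow}, a step of the first kind does not increase $e(A)$, and a step of the second kind increases it by at most $s$. A step of the second kind starts from a union of blocks and reaches a new block, so there are at most $t_K-1$ such steps. Initially $e(A)=-2$, and therefore $|\nae(K)|\le2(|K|-1)+s(t_K-1)$. Now sum over $K$.

\ref{blc} Let $U$ be the union of the $q$ blocks. Any minimizer of $e$ among the nonempty subsets of $U$ is tight. It therefore lies in one of these blocks, say $B_0$, and $B_0$ is a minimizer too. As $U$ is not tight, $e(U)>e(B_0)$. That is, $|\nae(U)|\ge|\nae(B_0)|+2|U-B_0|+1$. By~\ref{bla}, at most $2|U-B_0|-2(q-1)$ rows are nonconstant on one of the other $q-1$ blocks. Removing these rows and $\nae(B_0)$ from $\nae(U)$ leaves at least $2q-1$ rows.
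\end{proof}

Write $z(C)=\sum_{j\in C}z_j$ and $\rk(C)=\rank z(C)$, and call $\df(C)=|C|-\rk(C)$ the \emph{deficiency} of $C$. Deficiency is nonnegative and superadditive on disjoint sets, so it is monotone. Throughout, $\Delta=\df([k])$.

\begin{defn}
An \emph{exchange} is a pair $(C,C')$, where $C\subseteq[k]$ and $C'$ is a finite family of nonzero product tensors with sum $z(C)$. An exchange other than $(\emptyset,\emptyset)$ is \emph{irreducible} if the only exchanges contained in it are itself and $(\emptyset,\emptyset)$.
\end{defn}

Every exchange can be partitioned into irreducible ones, which we call its \emph{pieces}. The next lemma is the main step. It turns information about ranks into information about the coloring.

\begin{lemma}\label{lem:key}
Let $(C,C')$ be an irreducible exchange with $C\neq\emptyset$, and let $s\ge-1$. If
\[ |C'|-\rk(D)\le|C-D|+s\qquad\text{for all }\emptyset\ne D\subsetneq C, \]
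then $C$ is $s$-tight.
\end{lemma}

\begin{proof}
Fix $\emptyset\ne D\subsetneq C$. Among the sets $E$ with $D\subseteq E\subseteq C$, choose one that minimizes $|\nae(E)|-|E|$. Then
\begin{equation}\label{eq:DE}
|\nae(E)|-|\nae(D)|\le|E-D|.
\end{equation}
If $E=C$ we are done, since $|C-D|\le2|C-D|-1$. So suppose $E\ne C$, and let $J=\nae(C)-\nae(E)$.

In each row $i\in J$ the factors of the tensors in $E$ span a single line $\ell_i$. Form a bipartite graph with $J$ on one side and the tensors of the exchange, from both $C$ and $C'$, on the other. Join $i$ to a tensor if its $i$th factor is not in $\ell_i$. The tensors in $E$ are isolated, and every row in $J$ has a neighbor.

A matching $M$ in this graph defines a linear map $\Pi_M$. In each matched row $i$, apply a projection of $V_i$ onto $\ell_i$ that annihilates the $i$th factor of the tensor matched to $i$. In the other rows apply the identity. Then $\Pi_M$ annihilates every matched tensor, fixes every tensor that has no neighbor among the matched rows, and sends each remaining tensor to a product tensor or to zero.

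\emph{First, $J$ can be matched.} If not, let $J_0\subseteq J$ be a minimal set that violates Hall's condition. Its neighborhood $\Gamma$ has $0<|\Gamma|<|J_0|$. Remove one row from $J_0$. By minimality the rest has a matching $M$, and by counting $M$ covers $\Gamma$. So $\Pi_M$ annihilates $\Gamma$ and fixes all other tensors of the exchange. Those other tensors, which include $E$, therefore form an exchange. This contradicts irreducibility.

\emph{Second, $C-E$ can be matched.} The neighborhood of a set $Y\subseteq C-E$ is $\nae(E\cup Y)-\nae(E)$. By the choice of $E$ it has at least $|Y|$ elements.

Start from a matching of $C-E$ and enlarge it along augmenting paths to a maximum matching $M$. Augmentation never uncovers a vertex, so $M$ covers both $J$ and $C-E$. It therefore covers exactly $|J|-|C-E|$ members of $C'$. Apply $\Pi_M$ to the exchange. One side becomes $z(E)$, and the other becomes a sum of at most $|C'|-|J|+|C-E|$ product tensors. Hence
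\[ |J|\le|C-E|+|C'|-\rk(E)\le2|C-E|+s. \]
Adding~\eqref{eq:DE} gives $|\nae(C)|-|\nae(D)|\le2|C-D|+s$.
\end{proof}

We apply the lemma to two kinds of competing decomposition: those with at most $k$ terms, and the shortest ones.

\begin{lemma}\label{lem:pieces}
Let $(C,C')$ be a piece of an exchange between $[k]$ and a family of at most $k$ tensors. If $C\ne\emptyset$, then $C$ is $\Delta$-tight.
\end{lemma}

\begin{proof}
Let $\bar C=[k]-C$. The other pieces express $z(\bar C)$, so $|C'|\le k-\rk(\bar C)$. For $D\subseteq C$,
\[ \rk(\bar C)+\rk(D)\ge\rk(\bar C\cup D)\ge k-|C-D|-\Delta. \]
Thus $|C'|-\rk(D)\le|C-D|+\Delta$, and Lemma~\ref{lem:key} applies.
\end{proof}

To \emph{delete} row $i$ is to apply a functional on $V_i$ that vanishes on none of the $i$th factors. For a model we use the sum of the coordinates, so that deletion is marginalization. If row $i$ is constant on $C$, and $\hat z_j$ denotes $z_j$ after the deletion, then there is one vector $v$ with $z_j=\hat z_j\otimes v$ for all $j\in C$. Any exchange for these $\hat z_j$ then \emph{lifts} to one for the $z_j$, by tensoring with $v$.

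\begin{lemma}\label{lem:rank}
\begin{enumerate}[label=(\alph*)]
\item\label{rka} $\rk([k])=\sum_B\rk(B)$, where $B$ ranges over the blocks.
\item\label{rkb} Deleting a row that is constant on every block does not change $\rk([k])$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that there are disjoint $(-1)$-tight sets whose deficiencies sum to $\Delta$. Let $C$ be a minimal set with $\df(C)=\Delta$; it is empty if $\Delta=0$. Take a shortest decomposition of $z(C)$, and partition the resulting exchange into pieces $(C_a,C'_a)$. Each $C'_a$ is a shortest decomposition of $z(C_a)$. Hence $C_a\ne\emptyset$ and $\sum_a\df(C_a)=\Delta$. If $D\subsetneq C_a$ then $\df(D)<\df(C_a)$, since otherwise replacing $C_a$ by $D$ would contradict the minimality of $C$. This inequality says that $|C'_a|-\rk(D)\le|C_a-D|-1$. By Lemma~\ref{lem:key}, $C_a$ is $(-1)$-tight.

\ref{rka} Each $C_a$ lies in a block, so $\sum_B\df(B)\ge\Delta$. Superadditivity gives the reverse inequality.

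\ref{rkb} Find the sets $C_a$ after the deletion. They were tight before it, so the deleted row is constant on each of them. By lifting, they had the same deficiencies before the deletion. So the deletion does not lower the rank, and no contraction raises it.
\end{proof}

\section{From Tight Sets to Identifiability: Proofs of Theorems~\ref{thm:main} and~\ref{thm:tensor}}\label{sec:main}

One direction of the equivalences in Theorems~\ref{thm:main} and~\ref{thm:local} holds for every $R$.

\begin{lemma}\label{lem:mono}
If $\theta|_R$ is identifiable, locally identifiable or $\alpha$-stable, then so is $\theta$.
\end{lemma}

\begin{proof}
In each case the terms $y_j$ of $\theta|_R$ are linearly independent. Let $\theta'=(\xx,\pi')$ have $k$ components, and let $y'_j$ be the terms of $\theta'|_R$. For $i\notin R$, the marginal of $P_{\theta'}-P_\theta$ on $R\cup\{i\}$ is
\[ \sum_j y_j\otimes(\xx_i^j-\mm_i^j)+\sum_j(y'_j-y_j)\otimes\xx_i^j. \]
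By independence, $\|\theta'-\theta\|=O\big(\|\theta'|_R-\theta|_R\|+\|P_{\theta'}-P_\theta\|\big)$. This proves the two local claims. It also proves the global one, once a competing model has been permuted to agree with $\theta$ on $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\Delta=k-r$. As long as the current array has a row that is constant on all of its $(\Delta+1)$-tight sets, delete the first such row. Let $R$ be the set of rows that remain. It depends only on the coloring and on $r$.

Blocks are $(\Delta+1)$-tight, so by Lemma~\ref{lem:rank}\ref{rkb} the rank stays equal to $r$ throughout. Every block of $\theta|_R$ has a nonzero sum, so by Lemma~\ref{lem:rank}\ref{rka} there are at most $r$ blocks. Every row of $R$ is nonconstant on some $(\Delta+1)$-tight set of $\theta|_R$. Lemma~\ref{lem:blocks}\ref{blb} now gives $|R|\le2(k-1)+(\Delta+1)(r-1)$, which is the stated bound.

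It suffices to prove the extension property for a single deletion, say of row $i$. Take a model with at most $k$ components for the distribution that results from the deletion. Its terms form an exchange with the true terms. In each piece $(C,C')$ both sides are nonempty, because all the terms are nonnegative and nonzero. By Lemma~\ref{lem:pieces}, $C$ is $\Delta$-tight after the deletion. It was therefore $(\Delta+1)$-tight before, and row $i$ is constant on it. Give that constant entry to every component in $C'$. This lifts each piece, and so extends the model to row $i$ with the correct distribution.

If $\theta$ is identifiable, every such extension to all $n$ rows is a permutation of $\theta$, so $\theta|_R$ is identifiable. The converse is Lemma~\ref{lem:mono}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
\ref{tena} While there are more than $2(k-1)$ rows, Lemma~\ref{lem:blocks}\ref{blb} provides a row that is constant on every block. By Lemma~\ref{lem:rank}\ref{rkb} its deletion preserves the rank.

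If the decomposition is unique then $\Delta=0$. While there are more than $3(k-1)$ rows, some row is constant on every $1$-tight set. After its deletion the rank is still $k$. So in any decomposition with at most $k$ terms, every piece has $C\ne\emptyset$, and $C$ is tight by Lemma~\ref{lem:pieces}. The pieces lift to a decomposition of the tensor before the deletion. That decomposition is the given one, so uniqueness is preserved.

\ref{tenb} Suppose $\rank T>k$. Consider the tensors of rank greater than $k$ that are images of $T$ under a product of linear maps $V_i\to W_i$, and choose one, $T'$, with $\sum\dim W_i$ least. Some $W_i$ has dimension at least $2$. Splitting it into two proper summands writes $T'$ as a sum of two tensors of rank at most $k$. So $\rank T'\le2k$. As the field is infinite, functionals as in~\ref{tena} exist for a shortest decomposition of $T'$. Hence $T'$ has a contraction of rank greater than $k$ to at most $2(2k-1)$ factors. This is a factorwise image of a contraction of $T$ to the same factors, which therefore also has rank greater than $k$. The converse is clear.

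For the last claim, take independent vectors $u,v$ and arrange $2k$ factors in $k$ pairs. Let $T=u^{\otimes2k}+\sum_{g=1}^kT_g$, where $T_g$ has $v$ in both positions of pair $g$ and $u$ elsewhere. Flattening $T$ so as to split every pair gives a matrix of rank $k+1$. After a factor of pair $g$ is contracted, the images of $u^{\otimes2k}$ and $T_g$ have a sum of rank at most $1$, and the total rank is at most $k$.
\end{proof}

\section{Perturbing the Blocks: Proof of Theorem~\ref{thm:local}}\label{sec:local}

The Jacobian of $\theta\mapsto P_\theta$ may be singular, so a first-order analysis of the whole model is not enough. We leave the parameters in the rows $\nae(B)$ of each block $B$ unrestricted, and expand to first order only in the other rows.

For a block $B$ and a row $i\notin\nae(B)$, let $v_i^B$ be the common entry of $B$ in row $i$. Let $U_B$ be the span of the product tensors whose $i$th factor is $v_i^B$ for all but at most one $i\notin\nae(B)$. Their factors in the rows $\nae(B)$ are arbitrary. If $V_i^0\subseteq V_i$ denotes the vectors with coordinate sum $0$, then $V_i=\rset v_i^B\oplus V_i^0$. Accordingly
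\[ U_B=U_{B,0}\oplus\bigoplus_{i\notin\nae(B)}U_{B,i}, \]
where $U_{B,0}$ has no exceptional factor, and $U_{B,i}$ has its exceptional factor in $V_i^0$.

\begin{lemma}\label{lem:direct}
The sum of the spaces $U_B$ is direct.
\end{lemma}

\begin{proof}
Suppose $\sum_{B\in\cF}y_B=0$ with $0\ne y_B\in U_B$, where $\cF$ is a nonempty family of blocks of least size. Then $|\cF|\ge2$. Let $S$ be the set of rows that are constant on each block of $\cF$. For a nonempty $\cG\subseteq\cF$, let $S(\cG)$ be the set of rows in $S$ that are not constant on $\bigcup\cG$. Choose a largest $\cG$ among those that minimize $|S(\cG)|-2|\cG|$. This quantity is $-2$ for a single block, and is at least $-1$ for $\cF$ by Lemma~\ref{lem:blocks}\ref{blc}. So $\cG\ne\cF$.

In each row $i\in S-S(\cG)$ the blocks of $\cG$ share one entry $v_i$. By the choice of $\cG$, for any $p\ge1$ blocks of $\cF-\cG$ there are at least $2p+1$ such rows in which one of the $p$ blocks differs from $v_i$. Fix an arbitrary row $i_0$. By Hall's theorem we can assign to each $B\in\cF-\cG$ two rows $i\in S-S(\cG)$ with $v_i^B\ne v_i$, in such a way that the assigned rows are distinct and none is $i_0$.

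Let $\Pi$ act in each row $i$ assigned to a block $B$ by a projection onto $\rset v_i$ that annihilates $v_i^B$, and in the other rows by the identity. For $B\in\cF-\cG$, every spanning tensor of $U_B$ has the factor $v_i^B$ in at least one of the two assigned rows, so $\Pi U_B=0$. For $B\in\cG$ we have $\Pi U_B\subseteq U_B$. Thus $\sum_{B\in\cG}\Pi y_B=0$, and the minimality of $\cF$ gives $\Pi y_B=0$ for every $B\in\cG$.

Fix $B\in\cG$. The map $\Pi$ sends $U_{B,i}$ into $U_{B,0}$ if row $i$ is assigned, and is the identity on all other summands of $U_B$. So if $i_0\notin\nae(B)$, then $y_B$ has no component in $U_{B,i_0}$. Since $i_0$ was arbitrary, $y_B\in U_{B,0}$. But then $y_B=\Pi y_B=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:split}
Suppose the terms of $\theta$ are linearly independent. For all $k$-component models $\theta'$ near $\theta$, with terms $z'_j$, and for every block $B$ of $\theta$,
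\[ \|z'(B)-z(B)\|=O(\|P_{\theta'}-P_\theta\|). \]
The implied constant depends only on $\theta$.
\end{lemma}

\begin{proof}
Let $\theta'=(\xx,\pi')$ and $\delta=\|P_{\theta'}-P_\theta\|$. Let $\rho$ be the maximum of $\|\xx_i^j-v_i^B\|$ over blocks $B$, columns $j\in B$ and rows $i\notin\nae(B)$, or $0$ if there are none. Expanding in these differences gives
\[ z'(B)-z(B)=y_B+O(\rho^2), \qquad y_B\in U_B. \]
Apart from its fixed factors, the component of $y_B$ in $U_{B,i}$ is
\[ \sum_{j\in B}\Big(\pi'_j\bigotimes_{l\in\nae(B)}\xx_l^j\Big)\otimes(\xx_i^j-v_i^B). \]
At $\theta'=\theta$ the tensors in parentheses are independent, because they are the terms of $B$ with a common factor removed. Their least singular value is therefore bounded below near $\theta$, and $\rho=O(\max_B\|y_B\|)$. By Lemma~\ref{lem:direct},
\[ \max_B\|y_B\|=O\Big(\Big\|\sum_By_B\Big\|\Big)=O(\delta+\rho^2). \]
So $\rho=O(\delta+\rho^2)$, and in a small enough neighborhood $\rho=O(\delta)$. Both $y_B$ and the remainder are then $O(\delta)$.
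\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
As long as the current array has a row that is constant on all of its $1$-tight sets, delete the first such row. By Lemma~\ref{lem:blocks}\ref{blb}, at most $3(k-1)$ rows remain. The deletions made in the proof of Theorem~\ref{thm:main} are of this kind too. In view of Lemma~\ref{lem:mono}, it suffices to show that one such deletion preserves local identifiability and $\alpha$-stability.

Let $\theta$ have either property, and let $\hat\theta$, with terms $\hat z_j$, result from deleting row $i$. Row $i$ is constant on every tight set of $\hat\theta$.

The $\hat z_j$ are independent. Otherwise take a dependence $\sum_{j\in C}c_j\hat z_j=0$ with minimal support $C$. Then $(C,\emptyset)$ is an irreducible exchange for the tensors $c_j\hat z_j$, so $C$ is tight by Lemma~\ref{lem:key}. The dependence lifts to the terms of $\theta$, which is impossible.

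Now let $\hat\theta'$ be near $\hat\theta$, and form $\theta'$ by appending to it the true row $\mm_i$. Sum over the blocks $B$ of $\hat\theta$, writing $v_i^B$ for the entry of $\mm_i$ on $B$:
\[ P_{\theta'}-P_\theta=\sum_B\big(\hat z'(B)-\hat z(B)\big)\otimes v_i^B. \]
Lemma~\ref{lem:split} gives $\|P_{\theta'}-P_\theta\|=O(\|P_{\hat\theta'}-P_{\hat\theta}\|)$, while $\|\theta'-\theta\|=\|\hat\theta'-\hat\theta\|$. So $\hat\theta$ inherits the property from $\theta$.
\end{proof}

\section{Two Constructions: Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

\begin{proof}[Proof of part~\ref{sharpa}]
Take $k-1$ groups of three bits, and equal weights. For $g<k$, column $g$ has mean $2/3$ on group $g$ and mean $1/3$ elsewhere. Column $k$ has mean $1/3$ everywhere. Since $|\nae(C)|\ge3(|C|-1)$, only singletons are tight. By Lemma~\ref{lem:rank}\ref{rka} the rank is $k$. By Lemma~\ref{lem:pieces}, the exchange with a competing model has $k$ pieces. Each contains at least one competing term, and hence exactly one. So the model is identifiable.

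Delete a row of group $g$. Columns $g$ and $k$ now differ in only two rows, where their means differ by $d_1$ and $d_2$. The mixture of these two components on these two bits is determined by its two means and its covariance. For fixed weights the covariance is a constant multiple of $d_1d_2$. For $\lambda$ near $1$ we can replace $(d_1,d_2)$ by $(\lambda d_1,d_2/\lambda)$ while keeping the two mixture means fixed. So this restriction is not locally identifiable, and by Lemma~\ref{lem:mono} no smaller one is.
\end{proof}

In the second construction a parity constraint forces many components on a few bits, although the real rank there is small. Once that part is mixed with a much heavier uniform component, it can be rewritten with very few components. The saving can then be used to imitate many bits that tell the two apart, at a cost of one component per bit.

\begin{proof}[Proof of part~\ref{sharpb}]
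Put $a=k-t$, $b=\lceil\lg k\rceil+1$ and $L=b(b+1)^2$. For a single bit write $o=(1,0)$, $u=(\frac12,\frac12)$ and $w=(\frac12,-\frac12)$. If $q=q_1\otimes\cdots\otimes q_d$ is a product distribution, then each $\bar q_i=2u-q_i$ is a probability vector, and
\begin{equation}\label{eq:tele}
u^{\otimes d}=2^{-d}q+\sum_{i=1}^d2^{-i}\,q_1\otimes\cdots\otimes q_{i-1}\otimes\bar q_i\otimes u^{\otimes(d-i)}.
\end{equation}

\emph{The parity part.} Take the first $a$ strings of $\{0,1\}^{b-1}$ in lexicographic order, and append to each the bit that makes its parity even. Let $Q$ be the indicator tensor of the resulting set $\mathcal X$. An initial segment is a disjoint union of at most $b$ subcubes. So $Q$ is a sum of at most $b$ tensors, each of which is a point mass on some bits times $2^{d-1}(u^{\otimes d}\pm w^{\otimes d})$ on the other $d\le b$ bits. In particular $\rank Q\le2b$.

Interpolate $(u+\lambda w)^{\otimes d}$ at $d+1$ values $\lambda\in[0,1]$. This gives $Q=\sum_{\nu=1}^Mc_\nu q^{(\nu)}$, with $M\le b(b+1)$ product distributions $q^{(\nu)}$ and real coefficients $c_\nu$. By~\eqref{eq:tele}, for small $\gamma\ge0$ each tensor $u^{\otimes b}/M+\gamma c_\nu q^{(\nu)}$ is a sum of $b+1$ nonnegative product tensors. Hence there is a $\gamma_0>0$ such that
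\begin{equation}\label{eq:cheap}
u^{\otimes b}+\gamma Q\ \text{ is a sum of at most $L$ nonnegative product tensors, for all }0\le\gamma\le\gamma_0.
\end{equation}

\emph{The model.} Use the $b$ bits above and $t$ further groups $G_1,\ldots,G_t$ of $k+2$ bits each. For each $x\in\mathcal X$ include, with weight $\eta=2^{-k}\gamma_0$, the point mass that is $x$ on the first $b$ bits and $0$ elsewhere. For each $g\le t$ include, with weight $1$, the component that is uniform on the first $b$ bits and on $G_g$, and is $0$ elsewhere. Call this component \emph{leaf} $g$. We suppress the normalization of the weights.

\emph{It is identifiable.} If $C$ contains leaf $g$ and some other column, then removing the leaf from $C$ removes all of $G_g$ from $\nae(C)$. As $k+2>2+\Delta$, such a $C$ is not $\Delta$-tight. So each leaf is a block, and by Lemma~\ref{lem:rank}\ref{rka} the rank lies between $t+1$ and $t+2b$. By Lemma~\ref{lem:pieces}, a competing model splits into one nonempty family for each leaf and a family that sums to the parity part. A product distribution supported on strings of even parity is a point mass. So the last family contains a point mass for each $x\in\mathcal X$. This accounts for all $k$ components, and the competing model is the given one.

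\emph{It needs many rows.} Suppose $R$ contains only $s\le a-L$ bits of some $G_g$. Delete the other bits of $G_g$. Apart from a common point mass on the other groups, the parity part and leaf $g$ sum to
\[ \eta\,Q\otimes o^{\otimes s}+u^{\otimes b}\otimes u^{\otimes s}
=2^{-s}\big(u^{\otimes b}+2^s\eta\,Q\big)\otimes o^{\otimes s}+u^{\otimes b}\otimes\big(u^{\otimes s}-2^{-s}o^{\otimes s}\big). \]
By~\eqref{eq:cheap} and~\eqref{eq:tele}, this is a sum of at most $L+s\le a$ nonnegative product tensors. They replace $a+1$ components. So the marginal on $R$ has a model with fewer than $k$ components, and $\theta|_R$ is not identifiable. Identifiability therefore requires $|R|\ge t(k-t-L)$.
\end{proof}

\section{From Equations to Colorings: Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

\begin{proof}
We show that it is $\exists\rset$-complete to decide whether some matrix with a given coloring has $\rank\hset(\mm)<k$. The problem is in $\exists\rset$ because
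\[ \|\hset(\mm)c\|_2^2=\sum_{j,j'}c_jc_{j'}\prod_i(1+\mm_i^j\mm_i^{j'}) \]
is a formula of polynomial size. For hardness we reduce from the problem of deciding whether an integer polynomial $p$ of degree at most $4$ has a real root, which is $\exists\rset$-complete (see~\cite{SS}).

We allow entries on the real projective line, with $\infty$ standing for the vector $(0,1)$. A projective transformation of a row changes neither the coloring nor the rank, and can make all its entries finite. Write $h(x)$ for the column of the Hadamard Extension that belongs to a column $x$.

\emph{Step 1: simple equations.} Write $\tau\,p(y_1-\tau,\ldots,y_N-\tau)=F-G$, where $F$ and $G$ have nonnegative integer coefficients and no constant terms. Add $2\tau$ to both. Each can then be computed from $y_1,\ldots,y_N,\tau$ by a program of polynomially many additions and multiplications, with the coefficients produced by doubling. Introduce a variable and an equation for each step, using the same variable for the two outputs. Replace each equation $x+y=z$ by $sz=x$, $s'z=y$, $s+s'=1$, with new variables $s,s'$. Add one more equation $s+s'=1$ on two new variables, and discard variables that occur in no equation.

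All equations now have the form $xy=z$ or $s+s'=1$. Any solution with no zero variable gives a root of $p$. Conversely, given a root, choose $\tau$ large. Then all inputs and all steps of the program exceed $1$, and the variables $s,s'$ can be taken in $(0,1)$. So $p$ has a root if and only if the system has a solution with every variable outside $\{0,1\}$.

\emph{Step 2: cross-ratios.} We create \emph{data rows} with named colors, together with \emph{constraints}. A constraint says that an ordered quadruple of distinct colors in one data row is projectively equivalent ($\sim$) to such a quadruple in another. Each variable $x$ gets a row with four colors $\infty,0,1,x$. An equation $s+s'=1$ becomes the constraint $(\infty,0,1,s)\sim(\infty,1,0,s')$. An equation $xy=z$ gets its own row, with five colors $\infty,0,1,y',z'$, and three constraints:
\[ (\infty,0,1,y')\sim(\infty,0,1,y),\qquad(\infty,0,1,z')\sim(\infty,0,1,z),\qquad(\infty,0,y',z')\sim(\infty,0,1,x). \]
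We may normalize each row so that the colors $\infty,0,1$ have those values. The constraints then state exactly the equations. The requirement that different colors have different values is the requirement that the variables avoid $0$ and $1$, since $y\ne xy$ then follows.

Number the constraints $1,\ldots,M$. All the quadruples begin with $\infty$. Because of the extra equation in Step~1, some two constraints involve disjoint pairs of rows.

For constraint $g$ and $1\le a\le4$, let $x_g^a$ be the column of data colors that has the $a$th members of the two quadruples in the two rows involved, and $\infty$ in the other data rows. Thus $x_g^1=x^*:=(\infty,\ldots,\infty)$ for every $g$. The tensors $h(x_g^2),h(x_g^3),h(x_g^4)$ are independent, since we can annihilate any two of them, one in each row, while keeping the third. Let $Y_g$ be their span.

We claim that $h(x^*)\in Y_g$ if and only if constraint $g$ holds. The four tensors are dependent exactly when a nonzero bilinear form on the two rows vanishes at all four columns. A form of rank one vanishes at no more than two of them. The zero sets of the forms of rank two are the graphs of the projective transformations. This proves the claim.

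For two constraints $g,g'$ on disjoint pairs of rows, $Y_g\cap Y_{g'}\subseteq\rset\,h(x^*)$. Therefore
\begin{equation}\label{eq:cap}
\bigcap_gY_g\ne0\quad\Longleftrightarrow\quad\text{all the constraints hold.}
\end{equation}

\emph{Step 3: conjunction.} Add $M-2$ \emph{address rows}, each with three colors $\alpha,\beta,\gamma$. Define $M$ addresses by $a_1=(\alpha,\ldots,\alpha)$, $a_M=(\beta,\ldots,\beta)$, and
\[ a_{l+1}=(\underbrace{\beta,\ldots,\beta}_{l-1},\gamma,\alpha,\ldots,\alpha)\qquad(1\le l\le M-2). \]
Whatever their values, the three vectors of an address row can be scaled so that $\beta=\alpha+\gamma$. With this scaling, telescoping gives $h(a_M)=h(a_1)+\cdots+h(a_{M-1})$. The partial sums on the right are distinct members of the product basis built from $\alpha$ and $\beta$, so the summands are independent. Thus the $h(a_g)$ satisfy exactly one relation $\sum\lambda_gh(a_g)=0$ up to scale, and every $\lambda_g$ is nonzero.

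The coloring we output has the $3M$ columns $(x_g^a,a_g)$, for $1\le g\le M$ and $a=2,3,4$. Every named color occurs in it; in particular $\infty$ occurs in each data row, because some constraint avoids that row. A dependence among the columns of the Hadamard Extension is a relation $\sum_gy_g\otimes h(a_g)=0$ with $y_g\in Y_g$ not all zero. Such a relation holds exactly when $y_g=\lambda_gy$ for all $g$ and a single $y\neq0$. By~\eqref{eq:cap}, some matrix with this coloring is rank deficient if and only if $p$ has a real root.
\end{proof}

\section{Motivation and Earlier Work}\label{sec:motivation}

A model describes observables that are independent given a hidden variable with $k$ values. Source identification asks for the parameters of the model, given its distribution or samples from it. By the \L ojasiewicz inequality, every identifiable model is $\alpha$-stable for some $\alpha$. The $k$-component model whose distribution is closest to the empirical distribution of $N$ samples then has parameter error $O(N^{-\alpha/2})$ in probability, up to permutation. Theorems~\ref{thm:main} and~\ref{thm:local} say that a number of observables bounded in terms of $k$ achieves the same exponent as all $n$, even when the model is singular. They do not bound the constants in these rates, which depend on the model, and they do not give an efficient way to find $R$ from samples.

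\paragraph{Conditions for identifiability.}
Earlier results that bound the number of observables assume a sufficient condition. Tahmasebi, Motahari and Maddah-Ali~\cite{TMM} showed that $2k-1$ observables suffice if each has $k$ distinct entries, and that number is necessary~\cite{RSS}. The algorithms of~\cite{GMRS,GJMRS} use disjoint sets of rows whose Hadamard Extensions have full column rank. Kruskal's theorem~\cite{Kruskal} is the basis of the generic results of Allman, Matias and Rhodes~\cite{AMR}. Chen and Moitra~\cite{CM} showed that the moments of order $O(k)$ determine the distribution of any $k$-component model. That statement uses moments of all the observables and does not concern the parameters. We have not found in the literature a bound that assumes only identifiability.

The closest work, besides~\cite{GS}, is that of Lovitz and Petrov~\cite{LP}. For binary observables their generalization of Kruskal's theorem gives uniqueness when $|\nae(C)|\ge2|C|-1$ for all $|C|\ge2$. In our terms this is the case in which every block is a singleton. Sivan~\cite{Sivan} gives a decomposition algorithm under their condition, and Wang and Yuan~\cite{WY} weaken the condition for nonnegative decompositions.

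The plan of splitting two competing decompositions into irreducible pieces comes from~\cite{LP}, and the word ``exchange'' from~\cite{WY}. The splitting theorem of~\cite{LP} gives $|\nae(C)|\le|C|+|C'|-2$ for a piece. Lemma~\ref{lem:key} bounds $|\nae(C)|$ relative to \emph{every} subset of $C$, and this is what allows overlapping pieces to be counted together in Lemma~\ref{lem:blocks}. Its proof combines Hall's theorem, applied to a graph like the one in~\cite{GS}, with the substitution method of algebraic complexity (see~\cite{BCS}). The uncrossing in Lemma~\ref{lem:blocks} is standard for submodular functions.

\paragraph{Contractions of tensors.}
Draisma and Kuttler~\cite{DK} proved that \emph{border} rank at most $k$ is detected by contractions to a bounded number of factors. Their Noetherian argument does not make the number explicit. Theorem~\ref{thm:tensor}\ref{tenb} is the counterpart for rank, with a bound that is optimal up to a factor of two. Our proof uses exact decompositions and does not apply to border rank.

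\paragraph{Colorings.}
Encoding arithmetic in cross-ratios goes back to von Staudt. The device in Step~1 of Section~\ref{sec:hard}, shifting the variables and separating positive from negative coefficients, is borrowed from proofs of Mn\"ev's universality theorem~\cite{Mnev,Shor}. The additional ingredient here is the address rows, which make a single drop in the rank of $\hset(\mm)$ equivalent to all the equations at once.

\end{document}
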